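# The Limits of Low-Rank Preconditioning in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched preconditioners rest on the observation that the curvature of many objectives is concentrated in a few directions. We determine what this structure is worth for non-convex objectives. Let $f$ have initial gap $\Delta$ and be smooth with respect to a matrix $L$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We first prove that every randomized algorithm needs $\Omega(\lambda_{11}\Delta/\epsilon^2)$ value and gradient queries to find an $\epsilon$-stationary point, even if it knows $L$ and has unlimited memory. In particular, gradient descent is optimal up to a constant factor already in $\mathbb R^{11}$, whereas earlier proofs of its optimality need dimension polynomial in $1/\epsilon$. We then show that stochastic gradient descent is optimal in logarithmic dimension. Finally, we consider objectives whose negative curvature is at most $\rho\le\lambda_{11}$, where preconditioning does help. For every spectrum, the complexity is $K\rho\Delta/\epsilon^2$ up to logarithmic factors, where $K=\max\{k:\lambda_k\ge k^2\rho\}$. A limited-memory method attains this rate without knowing the eigenvectors of $L$.

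## 1 Introduction

Full-matrix methods such as AdaGrad (Duchi et al., 2011) adapt to the geometry of an objective, but they store $d^2$ numbers. A line of work reduces this to $O(\tau d)$ with a sketch of rank $\tau$ (Wan and Zhang, 2018; Feinberg et al., 2023). Most recently, Yang et al. (2026) analyzed such methods for convex objectives that are smooth with respect to a matrix $L$. They left the non-convex case open.

For non-convex $f$, the standard goal is a point with $\|\nabla f(x)\|\le\epsilon$. Gradient descent finds one with $O(\lambda_1\Delta/\epsilon^2)$ queries, and Carmon et al. (2020) proved a matching lower bound. However, their hard function is curved in polynomially many directions. It says nothing about the rapidly decaying spectra that motivate sketching. At the other extreme, $O(1/\epsilon)$ queries suffice in the plane (Hollender and Zampetakis, 2023). This leaves a basic question: *if only a few directions are strongly curved, can a method that knows them beat gradient descent?*

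We show that it cannot once there are eleven such directions, and that it can if the negative curvature is small. Our results are as follows.

1. Every algorithm needs $\Omega(\lambda_{11}\Delta/\epsilon^2)$ queries (Theorem 1). This settles the query complexity of unconstrained smooth non-convex optimization in every dimension $d\ge11$.
2. With gradient noise of variance $\sigma^2$, every algorithm needs $\Omega(\lambda_k\Delta\sigma^2/\epsilon^4)$ queries, where $k$ is logarithmic in $\sigma/\epsilon$ (Theorem 2).
3. For $\rho$-weakly convex objectives, we give a lower bound for every spectrum (Theorem 3) and a limited-memory method that matches it up to logarithmic factors (Theorem 4).

**Table 1.** Lower bounds for $\lambda$-smooth objectives, and the dimension in which they hold.

| Source | Setting | Queries | Dimension |
|---|---|---|---|
| Carmon et al. (2020) | exact | $\lambda\Delta/\epsilon^2$ | polynomial in $1/\epsilon$ |
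| Hollender and Zampetakis (2023) | exact | $\sqrt{\lambda\Delta}/\epsilon$ | $2$ |
| **Theorem 1** | exact | $\lambda\Delta/\epsilon^2$ | $11$ |
| Arjevani et al. (2023) | stochastic | $\lambda\Delta\sigma^2/\epsilon^4$ | polynomial in $1/\epsilon$ |
| **Theorem 2** | stochastic | $\lambda\Delta\sigma^2/\epsilon^4$ | $11+\lceil4\log_2(\sigma/\epsilon)\rceil$ |
| Zhou and Gu (2019), linear-span methods | weakly convex | $\sqrt{\lambda\rho}\,\Delta/\epsilon^2$ | polynomial in $1/\epsilon$ |
| **Theorem 3** | weakly convex | $\sqrt{\lambda\rho}\,\Delta/\epsilon^2$ | $O(\sqrt{\lambda/\rho})$ |

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 treats smooth objectives, and Section 5 treats weakly convex ones. All proofs are in Section 6, and Section 7 lists open problems.

## 2 Related Work

### 2.1 Preconditioning and Spectral Decay

Frequent directions (Ghashami et al., 2016) underlies most sketched adaptive methods with regret guarantees (Luo et al., 2016; Feinberg et al., 2023; Yang et al., 2026). Anisotropic smoothness has been used to explain the advantage of AdaGrad (Liu et al., 2024).

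Liu et al. (2023) minimize $\mu$-strongly convex quadratics with $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ gradients. They also exploit spectral decay for non-convex functions with Lipschitz Hessian. Theorem 1 shows that some assumption beyond spectral decay is necessary for such gains.

### 2.2 The Complexity of Finding Stationary Points

The tight lower bounds of Carmon et al. (2020), Zhou and Gu (2019) and Arjevani et al. (2023) use chain-like functions that spend a new coordinate on each unit of progress. Our noise oracle follows the random-erasure idea of Arjevani et al.

The low-dimensional problem goes back to Vavasis (1993). On the unit cube, he and Bubeck and Mikulincer (2020) improve on gradient descent in every fixed dimension. Theorem 1 shows that this is impossible in the unconstrained problem. Chewi et al. (2023) treat the line, and Hollender and Zampetakis (2023) settle the plane. To our knowledge, their $\Omega(1/\epsilon)$ was the best lower bound in any fixed dimension for algorithms that see function values.

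These planar lower bounds hide a descending path, as in the local search bound of Aldous (1983). We also hide a path. The new ingredient is a recursive arrangement around it that reuses the same coordinates at every scale.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The matrix $L\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Hessian bounds for functions with locally Lipschitz gradient are meant almost everywhere. The symbols $c,C$ and $O(\cdot)$ involve only absolute constants.

**Assumption 1 (Anisotropic smoothness).** The function $f:\mathbb R^d\to\mathbb R$ satisfies $f(0)-\inf f\le\Delta$ and $\|\nabla f(x)-\nabla f(x')\|_{L^{-1}}\le\|x-x'\|_L$ for all $x,x'$. The second condition is equivalent to $-L\preceq\nabla^2f\preceq L$.

**Assumption 2 (Weak convexity).** The function $f+\frac\rho2\|\cdot\|^2$ is convex.

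A query at $x$ returns $f(x)$ and $\nabla f(x)$. An algorithm *succeeds with $T$ queries* if, for every admissible $f$, it makes at most $T$ queries and outputs a point with $\|\nabla f\|\le\epsilon$ with probability at least $1/2$. In the lower bounds, the algorithm may be randomized, may know $L$, and has unlimited memory and time.

**A smooth cap.** Let $\psi(z)=z$ for $z\le1$, $\psi(z)=\frac32-\frac12(2-z)^2$ on $[1,2]$, and $\psi(z)=\frac32$ for $z\ge2$. For $D,v\ge0$, define
$$S(D,v)=D\,\psi(v/D),\qquad S(0,v)=0,\qquad \Xi(D,v)=v-S(D,v).$$
Thus $S=v$ when $v\le D$. When $v\ge2D$ we have $S=\frac32D$, and we call the cap *saturated*. In all cases,
$$\min\{D,v\}\le S\le\min\{v,\tfrac32D\}.$$
We also use the step function $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.

## 4 Lower Bounds for Smooth Objectives

### 4.1 Our Hard Instance

Normalize the smoothness and the target gradient norm to constants. A trench of depth $N$ must then have width about $\sqrt N$. An algorithm can therefore follow a descending trench of length $N$ in about $\sqrt N$ strides, which is why a single hidden path gives only $\Omega(1/\epsilon)$.

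We let the trench open into a *room* that is wide in five coordinates and narrow in five others. Its exit is a small hole at a random position in the wide coordinates. The next room swaps the two roles, so it is hard to hit without knowing the hole. The floor of a room slopes back toward its entrance. Only a thinner trench leads to the exit, and that trench is itself a chain of smaller rooms. These fit inside the narrow width of their parent, so no new coordinates are needed.

Fix $n\ge5$. Points are written $(t,y)$, where $t\in\mathbb R$ and $y=(y^1,y^2)$ consists of two *blocks* in $\mathbb R^n$.

**Scales.** Let $h_*$ be a large absolute constant and let $N\ge h_*^{1/0.71}$. Define $h_0<\dots<h_J=N$ by $h_{l-1}=h_l^{0.71}$ and $h_*\le h_0<h_*^{1/0.71}$. A room of level $l$ is an interval $I=[t_I,t_I+h)$ with $h=h_l$. Its parameters are
$$H=h^{1/0.71},\qquad w=H^{1/2},\qquad r=12H^{0.7},\qquad p=20r.$$
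Here $H$ is the length of its parent. We write $h',w',r'$ for the parameters of its children. Since $r'=12H^{0.497}$, $p=240h^{70/71}$, and the $h_l$ grow doubly exponentially, we can fix $h_*$ so that
$$r'\le \frac w5,\qquad \frac{3p_0}{h_0}+\sum_{l\ge1}\frac{3p_l+2h_{l-1}}{h_l}\le\frac12.\tag{1}$$

**Rooms.** Each room has four consecutive phases: *opening*, *children*, *move* and *closing*.

- The move and closing phases each have length $p$.
- The children phase consists of the largest even number of consecutive rooms of level $l-1$ with total length at most $h-3p$. It is empty for rooms of level $0$, which we call *leaves*.
- The opening takes the remaining time, which is at least $p$.

We start from the root $[0,N)$, and then extend its move phase to $+\infty$, so the root has no closing phase. By (1), the number of leaves is $M\ge N/(2h_0)$.

Each room has a *wide* block $b_I\in\{1,2\}$, and its other block is *narrow*. Consecutive siblings alternate. The wide block of the last child is the narrow block of the parent.

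**The path.** The path $\gamma:\mathbb R\to\mathbb R^{2n}$ is zero for $t\le0$ and changes only in the move phases of non-root rooms. The *base* of $I$ is $c_I=\gamma(t_I)$. A room $I$ with parent $P$ has the *key*
$$u_I=c_P^{\,b_I}+\xi_I.$$
The offsets $\xi_I$ are independent, and $\xi_I$ is uniform in the ball of radius $r$ in $\mathbb R^n$. In the move phase of $I$, which starts at some time $t_0$, we set
$$\gamma^{b_I}(t)=\gamma^{b_I}(t_0)+\chi\big((t-t_0)/p\big)\big(u_I-\gamma^{b_I}(t_0)\big).$$

**The function.** For $t\in I$, put $\theta=t-t_I$ and
$$D_I=\begin{cases}\theta^2,&\theta\le1,\\ 2\theta-1+(\theta-h+p)_+^2,&\theta\ge1,\end{cases}\qquad R_I^b=\bar R^b\,\chi\Big(\frac{\theta-1}{16r}\Big).$$
Here $\bar R^b=8r$ for the wide block and $\bar R^b=4w$ for the narrow block. For the root we omit the term $(\theta-h+p)_+^2$, and let the slope of $D_I$ fall linearly from $2$ to $0$ on $[N+1,N+2]$ and remain $0$.

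Write $v=\|y-\gamma(t)\|^2$. Define recursively
$$V_I=S(D_I,U_I)+\Xi_I,\qquad \Xi_I=\sum_{b=1,2}\Xi\big((R_I^b)^2,\|y^b-c_I^b\|^2\big),\tag{2}$$
where $U_I=V_{I'}$ if $t$ lies in a child $I'$ of $I$, and $U_I=v$ otherwise. The two terms of $\Xi_I$ are the *walls* of $I$. With $V_{\rm root}=\|y\|^2$ for $t<0$, the hard function is
$$F(t,y)=-t+V_{\rm root}(t,y)+(t-N)_+^2.$$
Taking $n=5$ yields our main result.

**Theorem 1.** *Let $d\ge11$ and $\lambda_{11}\Delta/\epsilon^2\ge C$. Under Assumption 1, every algorithm that succeeds with $T$ queries has*
$$T\ge c\,\lambda_{11}\Delta/\epsilon^2.$$

**Remark 1.** For $L=\lambda I$, the complexity is $\Theta(\lambda\Delta/\epsilon^2)$ in every dimension $d\ge11$. If $\lambda_i=i^{-\alpha}$ or even $\lambda_i=e^{-\alpha i}$, no preconditioner improves on gradient descent by more than a factor depending on $\alpha$. Our constant $c$ is extremely small, because we chose the exponents to keep the dimension low.

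### 4.2 Extension to Stochastic Gradients

A stochastic query returns $f(x;\zeta)$ and $\nabla f(x;\zeta)$ for a fresh sample $\zeta$. Both are unbiased, and $\mathbb E\|\nabla f(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$.

**Theorem 2.** *Let $\sigma\ge\epsilon$, $k=11+\lceil4\log_2(\sigma/\epsilon)\rceil\le d$, and $\lambda_k\Delta/\epsilon^2\ge C$. Under Assumption 1, every algorithm that succeeds with $T$ stochastic queries for all such oracles has*
$$T\ge c\,\lambda_k\Delta\sigma^2/\epsilon^4.$$

**Remark 2.** Stochastic gradient descent uses $O(\lambda_1\Delta\sigma^2/\epsilon^4)$ queries (Ghadimi and Lan, 2013). For power-law spectra, preconditioning can therefore save at most a polylogarithmic factor.

## 5 Near-Optimal Rates for Weakly Convex Objectives

### 5.1 Our Lower Bound

The function $F$ has comparable positive and negative curvature. Under Assumption 2, the large eigenvalues of $L$ can contribute only positive curvature. The relevant quantity becomes
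$$K=\max\{k\le d:\lambda_k\ge k^2\rho\}.$$
For $\rho\le\lambda_1$, it is within a factor $3$ of $\min_{0\le k\le d}\{k+\sqrt{\lambda_{k+1}/\rho}\}$, where $\lambda_{d+1}=0$.

To obtain a lower bound, we hide the key of each leaf behind a convex problem that takes $\Omega(K)$ queries to solve. All these problems share the same coordinates.

**Theorem 3.** *Let $d\ge11$, $\rho\le\lambda_{11}$ and $\rho\Delta/\epsilon^2\ge C$. Under Assumptions 1 and 2, every algorithm that succeeds with $T$ queries has*
$$T\ge c\,K\rho\Delta/\epsilon^2.$$

### 5.2 Our Limited-Memory Method

We use the standard proximal reduction to convex subproblems (Carmon et al., 2018), and solve these with Algorithm 1. It combines linear coupling (Allen-Zhu and Orecchia, 2017) with Vaidya's (1996) volumetric barrier. A similar hybrid regularizer appears in Jézéquel et al. (2022). Vectors are stored only at cuts and metric updates, which turn out to be rare.

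**Algorithm 1.** The input is a convex function $\phi$ and integers $m\ge\tau\ge1$. Set $\delta=\sqrt{\tau/m}/100$, $y=0$, $A=0$, $B=I$ and $\Gamma=\frac12\|\cdot\|^2$. Repeat the following.

1. Let $z$ minimize $\Psi=\Gamma+20\log\det\nabla^2\Gamma$, and set $H=\nabla^2\Gamma(z)$.
2. Let $a>0$ solve $a^2=A+a$. Set $x=(Ay+az)/a^2$, $g=a\nabla\phi(x)$ and $p=\max\{\|g\|_{B^{-1}},\delta\}$.
3. If $\|g\|_{H^{-1}}>10p$, set $w=g/(10\|g\|_{H^{-1}})$.
   - *Cut.* If $\langle w,x-z\rangle\le0.01$, add $-\log(1-\langle w,\cdot-z\rangle)$ to $\Gamma$.
   - *Descent.* Otherwise set $y\leftarrow x$.
4. If $\|g\|_{H^{-1}}\le10p$, set $\theta=\min\{1,\frac1{20p}\}$, $x'=x-\frac{400\theta}{a}B^{-1}g$ and $s=g-a\nabla\phi(x')$.
   - *Metric update.* If $\|s\|_{B^{-1}}>p/2$, add $ss^\top/\|s\|_{B^{-1}}^2$ to $B$.
   - *Main step.* Otherwise set $y\leftarrow\frac{(1-\theta)Ay+\theta a^2x'}{A+\theta a}$, then $A\leftarrow A+\theta a$, and add $\theta\langle g,\cdot-z\rangle$ to $\Gamma$.

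Stop when $A\ge m^2/4$, when the number of cuts exceeds $2050\tau$, or after $7000m$ iterations. Return the point with the least value of $\phi$ among all $x$ and $y$ produced.

The complete method, given in Section 6.4, calls Algorithm 1 on rescaled proximal subproblems.

**Theorem 4.** *Let $\rho\le\lambda_1$. Suppose that an integer $\tau\ge1$ and a number $\ell\ge\rho$ satisfy $\sum_i\log_+(\lambda_i/\ell)\le\tau$. Under Assumptions 1 and 2, a deterministic method that knows only $\epsilon,\rho,\tau,\ell$ and stores $O(\tau)$ vectors finds an $\epsilon$-stationary point with*
$$O\Big(\big(\tau+\sqrt{\ell/\rho}\big)\Big(\frac{\rho\Delta}{\epsilon^2}+\log\frac{2\lambda_1}\rho\Big)\Big)\ \text{queries}.$$

**Remark 3.** The choice $\ell=(K+1)^2\rho$ and $\tau=\lceil K\log(2\lambda_1/\rho)\rceil$ is always valid. Hence Theorems 3 and 4 match up to logarithms of $\lambda_1/\rho$. If $\lambda_i=\lambda_1i^{-\alpha}$ and $d>K$, then $\tau=\lceil\alpha(K+1)\rceil$ suffices. For fixed $\alpha>0$, $\rho\le\lambda_{11}$ and small $\epsilon$, the complexity is then exactly of order $(\lambda_1/\rho)^{1/(2+\alpha)}\rho\Delta/\epsilon^2$.

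**Remark 4.** For any memory budget $\tau$ we may take $\ell=\max\{\rho,\operatorname{tr}(L)/\tau\}$. The leading term is then $O\big((\rho\tau+\sqrt{\rho\operatorname{tr}(L)/\tau})\Delta/\epsilon^2\big)$. We count only queries and assume exact arithmetic. Step 1 is a convex problem on the span of the stored vectors and uses no queries.

## 6 Analysis

### 6.1 Proof of Theorem 1

We begin with two supporting lemmas. Call a function $u\ge0$ on a convex set *$C$-regular* if its gradient is locally Lipschitz, $\|\nabla^2u\|\le C$, and $\|\nabla u\|^2\le Cu$. Every nonnegative function with $C$-Lipschitz gradient on the whole space is $2C$-regular.

**Lemma 1.** *(a) For $D>0$, the partial derivatives of $S$ satisfy $S_v,S_D\ge0$, $S_v+S_D\ge1$ and $S_D\le\frac32(1-S_v)$.*

*(b) Let $D$ be $C$-regular. Let $v\ge0$ have locally Lipschitz gradient and satisfy the two bounds of $C$-regularity on $\{v\le2D+1\}$. Then $S(D,v)$ is $O(C)$-regular.*

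*Proof.* (a) Let $z=v/D$. On $[0,1]$, $[1,2]$ and $[2,\infty)$, the pair $(S_v,S_D)$ equals $(1,0)$, $(2-z,\frac{z^2-1}2)$ and $(0,\frac32)$, respectively.

(b) Suppose first that $D>0$. The Hessian of $S(D,v)$ is $S_D\nabla^2D+S_v\nabla^2v$ plus a term of norm $O((\|\nabla D\|^2+\|\nabla v\|^2)/D)$. That term appears only when $D\le v\le2D$, so the Hessian is $O(C)$. Moreover, $S_D\ne0$ forces $S\ge D$, and $S_v\ne0$ forces $S\ge v/2$. This gives the gradient bound. In general, apply this argument to $D+\eta$ and let $\eta\downarrow0$. ∎

**Lemma 2.** *Let $t$ lie in a room $I$ with parameters $h,w,r$.*

*(a) The narrow block of $\gamma(t)-c_I$ has norm at most $w$. The wide block has norm at most $w$ before the move phase, and at most $3r$ always. In the move phase, $\|\gamma'\|\le\frac12$ and $\|\gamma''\|\le1/r$.*

*(b) We have $\|\gamma^b(t)-c_I^b\|\le R_I^b/2$. After the opening, $\Xi_I=0$ whenever $\|y-\gamma(t)\|\le2w$.*

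*(c) In the children phase, $3h'\le D_I\le2h$, and $\Xi_I>0$ implies $U_I\ge2D_I$.*

*Proof.* (a) We use induction on the level. In a child of $I$, the child's narrow block starts at the corresponding block of $c_I$ or at the key of the preceding child. It therefore stays within $r'+w'$ of that block of $c_I$. The child's wide block was narrow in the preceding child, if there is one, so it starts within $r'+w'$. It stays within $r'+2w'$ and then moves along a segment to a key within $r'$. Since $r'+2w'\le3r'\le w$, the claim holds before the move phase of $I$.

The move leaves the narrow block of $I$ unchanged. By the same argument applied to the parent $P$, the wide block of $c_I$ is within $r+w$ of that of $c_P$. The key of $I$ is therefore within $3r$ of it, and the move has length at most $4r$. The derivative bounds follow from $\chi'\le\frac32$, $|\chi''|\le6$ and $p=20r$.

(b) In the opening, $\gamma=c_I$. Afterwards the radii are $8r$ and $4w$, and (a) applies.

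(c) We have $2h\ge D_I\ge2p-1\ge3h'$. If $\Xi_I>0$, some block of $y$ is more than $4w$ from that of $c_I$. It is then more than $3w$ from the base of the current child. By (1), the corresponding wall of the child is at least $9w^2-\frac32(8r')^2\ge4w^2\ge4h$. ∎

Define the target set $Z=\{(t,y):t\ge N,\ \|y-\gamma(t)\|\le1/5\}$.

**Lemma 3.** *For every $n$ and every choice of offsets, $\nabla F$ is $O(1)$-Lipschitz, $F(0)-\inf F\le N+1$, and $\|\nabla F\|\ge1/9$ outside $Z$.*

*Proof.* The gap bound follows from $F(0)=0$ and $V_{\rm root}\ge0$.

*Step 1: regular pieces.* The functions $D_I$ and $(R_I^b)^2$ are $O(1)$-regular, and $0\le(R_I^b)'\le1$. By Lemma 1, each wall is a nonnegative function with $O(1)$-Lipschitz gradient on the whole space, so it is $O(1)$-regular.

Outside the children phase, $S(D_I,v)$ is also $O(1)$-regular. Indeed, $\gamma$ varies there only in the move phase, where $v\le2D_I+1$ implies $\sqrt v\,\|\gamma''\|\le1$. Consequently,
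$$S(D_I,v)+\Xi_I\quad\text{(outside the children phase)}\qquad\text{and}\qquad\tfrac32D_I+\Xi_I\tag{3}$$
are $O(1)$-regular. So are their compositions with $S(D_P,\cdot)$, where $P$ is the parent of $I$.

*Step 2: endpoints of rooms.* Extend $D_I$ and $R_I^b$ by zero to the left of $t_I$. Then (2) gives $V_I=v$ just before $t_I$.

Near the right end of a non-root room, $D_I\ge4H\ge2D_P$. If $v\le4H=(2w)^2$, then $V_I=v$ by Lemma 2(b). Otherwise $V_I\ge4H$ as well. In both cases $S(D_P,V_I)=S(D_P,v)$.

Thus, near each endpoint of a child, $S(D_P,U_P)$ is given by a single formula. By induction, $F$ has locally Lipschitz gradient.

*Step 3: the constants do not accumulate.* Fix $(t,y)$ with $t\ge0$. Let $I$ be the largest room containing $t$ such that either $\Xi_I>0$ or $t$ is in no child of $I$. By Lemma 2(c), $V_I$ equals one of the functions (3) at this point.

If $I$ has a parent $P$, then $V_P=S(D_P,V_I)\le3h_P$. By Lemma 2(c), all higher caps act as the identity on this value, and all higher walls vanish. Hence $V_{\rm root}$ agrees at every point with one of the finitely many functions from Step 1. Two functions with locally Lipschitz gradients have equal Hessians almost everywhere on the set where they agree. Therefore $\|\nabla^2F\|=O(1)$.

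*Step 4: the gradient away from the path.* By continuity, we may ignore finitely many values of $t$. For $t\ge N+1$ we have $\partial_tF\ge1$.

Suppose that $t<N+1$ and $\sqrt v\ge1/5$. Let $e^b$ be the unit vector from $y^b$ toward $\gamma^b(t)$, or zero if they coincide. Let $\partial$ denote the derivative in the direction $(-1,6e^1,6e^2)$, which has norm less than $9$. Then
$$\partial v\le2\sqrt v\,\|\gamma'\|-12\sqrt v\le-2.$$

We claim that $\partial V_I\le-2$ for every room $I$ containing $t$, by induction from the smallest one. If $t-t_I<1$, then $\Xi_I=v$ and $\partial S(D_I,v)\le0$, so the claim holds.

If $t-t_I>1$, then $\partial D_I\le-2$ and $\partial U_I\le-2$. Lemma 1(a) gives $\partial S(D_I,U_I)\le-2$. It remains to show that each wall has $\partial\le0$. Put $\varrho=\|y^b-c_I^b\|$. The wall has zero gradient unless $\varrho>R_I^b$. In that case Lemma 2(b) gives $\langle y^b-c_I^b,e^b\rangle\le-\varrho/2$, so its derivative is at most
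$$-6\varrho(1-S_v)+2R_I^bS_D\le(1-S_v)(-6\varrho+3R_I^b)\le0.$$
This proves the claim. Hence $\partial F\le-1$, which also holds for $t<0$, where $V_{\rm root}=v$.

*Step 5: the gradient near the path.* Suppose that $t<N$ and $\sqrt v<1/5$. For $t<0$ we have $\partial_tF=-1$. Otherwise, let $I$ be the smallest room containing $t$. Since $V_I\le2v<1$, Lemma 2 gives $V_{\rm root}=V_I$ nearby.

In the direction $(1,\gamma'(t))$, the derivative of $v$ is zero and the walls do not increase. The term $S_DD_I'$ is nonzero only if $D_I<v$. This forces $t-t_I<1/5$, so the term is at most $3/5$. The derivative of $F$ in this direction is thus at most $-2/5$, and the direction has norm less than $2$. ∎

Next we define a mask that hides the path during the move of a leaf. For each leaf $j$, let $\beta_j(t)$ equal $1$ on its move phase and fall to $0$ through $\chi$ within one unit on each side. Set
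$$E=\sum_j\beta_j(t)\big(\tfrac32D_j-S(D_j,v)\big).$$
Then $0\le E\le3h_0$. Since $h_0=O(1)$, some absolute constant $C_0\ge1$ bounds $\|\nabla E\|$, $\|\nabla^2E\|$ and $\|\nabla^2F\|$.

In the move phase of a leaf $j$, the function $F+E$ is obtained from $F$ by replacing $V_j$ with $\frac32D_j+\Xi_j$. This is clear where $v\ge2D_j$. Where $v<2D_j$, all walls vanish and all higher caps act as the identity, by Lemma 2. In particular, $F+E$ does not depend on the key of $j$ in this phase.

**Lemma 4.** *Consider a deterministic procedure that makes $T$ queries. Each query returns the value and gradient of $F+E$. It also returns those of $E$, except in the move phase of a leaf, where it does so only if the procedure chooses to open that leaf. Let $X$ be the number of leaves opened. Then*
$$\Pr[\text{some query lies in }Z]\le\frac{4\cdot2^{-n}T+\mathbb EX}{M}.$$

*Proof.* Order the keys by the times of their moves. We maintain an initial segment of *revealed* keys. A room is *known* if all keys used before its start are revealed. Its base and the bases of its ancestors are then determined.

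To *test* a room $G$, which has a known parent and an unrevealed key, we check whether
$$\|y^{b_G}-u_G\|\le6w_G.$$
For fixed $y$, this has prior probability at most $(6w_G/r_G)^n\le\pi_G:=2^{-n}/H_G$, because $n\ge5$. We declare success if the inequality holds, or if this is test number $\lceil1/(2\pi_G)\rceil$ of $G$. On success, we reveal the keys of the parent of $G$ and of all its descendants. The revealed keys remain an initial segment, and at most $H_G$ leaf keys are added.

Consider a query $(t,y)$. If $t<0$, the answer is determined. Otherwise, let $P$ be the smallest known room containing $t$. The answer is determined unless one of the following cases applies.

1. *The time $t$ lies in a child $I$ of $P$.* Since $I$ is not known, it has a preceding sibling $G$ whose key is unrevealed. This key is the narrow block of $c_I$. Test $G$. On failure, the narrow wall of $I$ exceeds $36w_G^2-24w_G^2>2D_P$, so the cap of $P$ is saturated.
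2. *The time $t$ lies in the move phase of $P$, and the key of its last child $G$ is unrevealed.* This key is the narrow block of $\gamma(t)$. Test $G$. On failure, $v>36h_P>2D_P$, so the cap of $P$ is saturated.
3. *The time $t$ lies in the move phase of $P$, and the key of $P$ is the first unrevealed key.* Reveal it, unless $P$ is a leaf that the procedure does not open. In that case the answer involves only $F+E$, which does not depend on this key.
4. *The time $t$ lies in the closing phase of $P$, and the key of $P$ is unrevealed.* Test $G=P$. On failure, $v>36H_P$. If $D_P<18H_P$, the cap of $P$ is saturated. Otherwise $V_P\ge18H_P$, and the cap of its parent is saturated.

After a failed test, Lemma 2(a) gives $\|y-\gamma(t)\|>5w_G$, so $E$ vanishes near the query. After a successful test, the path is determined throughout $P$. In all cases, the revealed keys and test outcomes determine the answer. At endpoints of phases, the gradients are determined by continuity from the right.

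Each failed test excludes one ball of values for one offset. Conditionally on the history, the unrevealed offsets are therefore independent and uniform outside the excluded balls. At most half of the measure is excluded for any offset. So the inequality in a test of $G$ holds with conditional probability at most $2\pi_G$.

Such successes reveal at most $2\pi_GH_G=2\cdot2^{-n}$ leaf keys per query in expectation. Forced successes reveal at most the same number per test, when charged to the tests that caused them. The expected number of revealed leaf keys is thus at most $4\cdot2^{-n}T+\mathbb EX$.

If a query lies in $Z$, then either all keys were already revealed, or case 2 applies to the root and the test succeeds. All $M$ leaf keys are then revealed. Markov's inequality finishes the proof. ∎

To prove Theorem 1, take $n=5$ and $\lambda=\lambda_{11}$. Let the columns of $U$ be the top $2n+1$ orthonormal eigenvectors of $L$, and set
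$$f(x)=\frac{100C_0\epsilon^2}{\lambda}\,F\Big(\frac{\lambda\,U^\top x}{10C_0\epsilon}\Big),\qquad N=\frac{\lambda\Delta}{100C_0\epsilon^2}-1.\tag{4}$$
By Lemma 3, $\pm\nabla^2f\preceq\lambda UU^\top\preceq L$ and the gap is at most $\Delta$. Moreover, $\|\nabla f\|>\epsilon$ unless the argument of $F$ lies in $Z$.

Treat the output as one more query, condition on the algorithm's randomness, and open every leaf whose move phase is queried. Lemma 4 bounds the success probability by $\frac98(T+1)/M$. Since $M\ge N/(2h_0)$, the theorem follows. ∎

### 6.2 Proof of Theorem 2

Let $q=\min\{1,100C_0^2\epsilon^2/\sigma^2\}$ and $n=\max\{5,\lceil\log_2(1/q)\rceil\}$. Then $2n+1\le k$. Use (4) with $\lambda=\lambda_k$. The sample function is the same rescaling of
$$F+(1-\zeta/q)E,\qquad\zeta\sim\mathrm{Bernoulli}(q).$$
It is unbiased, and its gradient has variance at most $100\epsilon^2C_0^2(1-q)/q\le\sigma^2$.

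When $\zeta=0$, the sample is $F+E$. After conditioning on all the coins, we can therefore apply Lemma 4, opening a leaf only when $\zeta=1$. Averaging over the coins gives $\mathbb EX\le qT$. The success probability is at most $5q(T+1)/M$, so $T+1\ge M/(10q)$. ∎

### 6.3 Proof of Theorem 3

If $K<32$, use (4) with $n=5$ and $\lambda=\rho$. Otherwise, let $k=\lfloor K/2\rfloor$ and $n=\max\{5,\lceil\log_2k\rceil\}$, so that $1+2n+k\le K$.

**The locks.** Add a variable $z\in\mathbb R^k$. Put $A=3h_0+5$ and $\delta=1/(8k)$. For each leaf $j$ and each $i\le k$, draw an independent uniform sign $s_{ji}$ and an independent uniform $\alpha_{ji}\in[0,1]$. Consider the pieces
$$\pm\sqrt k\,z_i-A,\qquad \pm(\sqrt k\,z_i-As_{ji})-\alpha_{ji}-(2A+1)(1-\beta_j(t)).$$
The first family is always present. The second family, called *lock $j$*, is present when $\beta_j(t)>0$. At most one lock is present at any time.

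Let $a(t,z)$ be the vector of pieces, and define their smoothed maximum
$$W(t,z)=\max_{\mu\ge0,\ \sum\mu=1}\Big\{\langle\mu,a\rangle-\frac\delta2\|\mu\|^2\Big\}.$$
As a function of $a$, this is convex and $(1/\delta)$-smooth, and it lies in $[\max a-\delta/2,\max a]$. The maximizer has the form $\mu=(a-\vartheta)_+/\delta$ with $\vartheta\ge\max a-\delta$. Thus pieces below $\max a-\delta$ affect neither the value nor the gradient. This applies to all of lock $j$ when $\beta_j$ is near zero, so $W$ is smooth where locks appear and disappear.

The Jacobian of $a$ has norm $O(\sqrt k)$, and each piece has Hessian $O(1)$. Hence $-O(1)I\preceq\nabla^2W\preceq O(k^2)I$. We also have $\|\nabla W\|=O(\sqrt k)$ and $|\partial_tW|=O(1)$.

Let $\varphi(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-\frac12$ for $u\ge1$. Define
$$\tilde F(t,y,z)=F+\varphi(E+W-3h_0-2).$$
Then $-C_1I\preceq\nabla^2\tilde F\preceq C_1k^2I$ for an absolute constant $C_1$. Also $\tilde F(0)=0$ and $\tilde F\ge F$.

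**No new stationary points.** Suppose that $\varphi'>0$ at a point. Then $W>2$. Let $z^*=As_j/\sqrt k$ if lock $j$ is present, and $z^*=0$ otherwise. We have $W(t,z^*)\le0$ and
$$\|z-z^*\|\le\sqrt k\|z\|_\infty+A\le W+2A+1.$$
Convexity in $z$ gives $\|\nabla_zW\|\ge2/(2A+3)$. Therefore, whenever $(t,y)\notin Z$,
$$\|\nabla\tilde F\|\ge\max\Big\{\frac{2\varphi'}{2A+3},\ \frac19-O(1)\varphi'\Big\}\ge c_1$$
for an absolute constant $c_1>0$.

**Few locks are opened.** If $W\ge3h_0+3$, then $\tilde F$ has the value and gradient of $(F+E)+W-3h_0-\frac52$. So we need to open a leaf only when a query in its move phase has $W<3h_0+3$.

Fix the keys and the algorithm's randomness, and let $T$ count the output as a query. We adapt the sign-exposure argument of Braun et al. (2017). When lock $j$ is present at a query, put $Y_i=\sqrt k|z_i|+A-\alpha_{ji}$. Then
$$|\sqrt kz_i-As_{ji}|-\alpha_{ji}\le Y_i,$$
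with equality if $s_{ji}z_i\le0$. We expose indices of lock $j$ by three rules.

1. Expose the unexposed indices in decreasing order of $Y_i$, stopping after the first index $i^*$ with $s_{ji^*}z_{i^*}\le0$.
2. If $i^*$ exists, also expose all remaining indices with $Y_i\ge Y_{i^*}-\delta$.
3. If this is the $k$-th query at which lock $j$ is present, expose all its indices.

Unexposed indices do not affect the answer. Given all the $\alpha_{ji}$, their signs therefore remain independent and uniform. Rule 1 exposes at most $2T$ indices in expectation, and rule 3 exposes at most $T$.

For rule 2, fix $(j,i)$. Run the algorithm and the exposure process with this index deleted from the lock. This run is independent of $\alpha_{ji}$, and it agrees with the true run until $(j,i)$ is exposed. If rule 2 exposes $(j,i)$, both runs have the same $i^*$ at that query, and $Y_{i^*}-\delta\le Y_i\le Y_{i^*}$. By rule 3, $\alpha_{ji}$ then lies in one of at most $k$ intervals of length $\delta$ determined by the modified run. This has probability at most $k\delta=1/8$.

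In total, at most $3T+kM/8$ indices are exposed in expectation. If $i^*$ exists at a query in the move phase, then $W\ge A-1-\delta/2\ge3h_0+3$. So an opened leaf has all its $k$ indices exposed, and $\mathbb EX\le3T/k+M/8$.

Now apply Lemma 4 conditionally on the locks, and average. The probability of reaching $Z$ is at most $7T/(kM)+1/8$. Success therefore requires $T\ge3kM/56$.

**Rescaling.** Let $\bar\epsilon=2\epsilon/c_1$, and let $U$ contain the top $1+2n+k$ eigenvectors of $L$. Set
$$f(x)=\frac{C_1\bar\epsilon^2}\rho\,\tilde F\Big(\frac{\rho\,U^\top x}{C_1\bar\epsilon}\Big),\qquad N=\frac{\rho\Delta}{C_1\bar\epsilon^2}-1.$$
Then $-\rho UU^\top\preceq\nabla^2f\preceq k^2\rho UU^\top\preceq L$, so both assumptions hold. Every $\epsilon$-stationary point corresponds to some $(t,y)\in Z$. Since $M\ge N/(2h_0)$, the theorem follows. ∎

### 6.4 Proof of Theorem 4

In this subsection we use the notation of Algorithm 1.

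**Lemma 5.** *Let $\phi$ be convex with $\nabla^2\phi\preceq Q/2400$, where $Q\succeq I$ and $\log\det Q\le\tau$. Algorithm 1 makes $O(m)$ queries and stores $O(\tau)$ vectors. For every $u$ with $\|u\|^2\le\tau$, its output has value at most $\phi(u)+164\tau/m^2$.*

*Proof.* For $Q'\succeq I$ and any vectors $v_i$, concavity of $\log\det$ gives
$$\log\det\Big(I+\sum_iv_iv_i^\top\Big)\le\log\det Q'+\sum_i\|v_i\|_{Q'^{-1}}^2.\tag{5}$$

*Metric updates.* At a metric update, cocoercivity and $\|g\|_{B^{-1}}\le2\|s\|_{B^{-1}}$ give
$$\|s\|_{Q^{-1}}^2\le\frac{a\langle s,x-x'\rangle}{2400}\le\frac13\|s\|_{B^{-1}}^2.$$
Each update doubles $\det B$. After $j$ updates, (5) gives $j\log2=\log\det B\le\tau+j/3$. Hence $j\le3\tau$ and $\log\det B\le2\tau$. Together with the stopping rule, this proves the bounds on queries and memory.

*The regularizer.* The function $\Gamma$ is self-concordant. Put $r=\|v-z\|_H$ and $\omega(r)=r-\log(1+r)$. We use two standard facts (Nesterov, 2018, Section 5.1): the Bregman divergence of $\Gamma$ from $z$ to $v$ is at least $\omega(r)$, and $\nabla^2\Gamma(v)\preceq(1-r)^{-2}H$ for $r<1$.

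By the Cauchy–Binet formula, $\det\nabla^2\Gamma$ is a sum of log-convex functions, so $\log\det\nabla^2\Gamma$ is convex. Therefore
$$\Psi(v)\ge\Psi(z)+\omega(r).\tag{6}$$
We also use $\beta r-\omega(r)\le\beta^2$ for $0\le\beta\le\frac12$.

*The potential.* We may assume that every $x$ and $y$ produced has value at least $\phi(u)$, since otherwise we are done. Each cut then satisfies $\langle w,u-z\rangle\le0.01$ and $\|w\|_{B^{-1}}\le0.01$. After $n_c$ cuts, (5) with $Q'=B$ gives $\Psi(u)\le\Gamma(u)+40\tau+0.003n_c$. Hence
$$\Phi:=A(\phi(y)-\phi(u))+\Gamma(u)+40\tau+0.003n_c-\min\Psi$$
satisfies $\Phi\ge A(\phi(y)-\phi(u))\ge0$. Initially $\Phi\le40.5\tau$.

*Cuts.* By (6) and the matrix determinant lemma, the new value of $\Psi(v)$ exceeds the old minimum by at least
$$\omega(r)-\frac r{10}+20\log\Big(1+\frac{(1-r)_+^2}{100(1+r/10)^2}\Big).$$
For $r\le\frac12$, this is at least $-0.01+20\log(1+\frac1{441})>0.035$. For $r\ge\frac12$, we have $\omega(r)\ge0.189r$, so it exceeds $0.044$. Since $\Gamma(u)$ grows by at most $0.011$, a cut decreases $\Phi$ by at least $0.02$.

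*Descents.* We have $A(x-y)=a(z-x)$. By convexity,
$$A(\phi(x)-\phi(y))\le\langle g,z-x\rangle<-\|g\|_{H^{-1}}/10<-\delta.$$
So a descent decreases $\Phi$ by at least $\delta$.

*Main steps.* Convexity and $\|s\|_{B^{-1}}\le p/2$ give
$$a^2(\phi(x)-\phi(u))\le A(\phi(y)-\phi(u))+\langle g,z-u\rangle,$$
$$a^2(\phi(x')-\phi(x))\le-400\theta\langle g-s,B^{-1}g\rangle\le-400\theta\,(p^2/2-\delta^2).$$
The first term of $\Phi$ therefore grows by at most $\theta\langle g,z-u\rangle-200\theta^2p^2+400\delta^2$. The change in $\Gamma(u)$ cancels the inner product. Since $\theta\|g\|_{H^{-1}}\le10\theta p\le\frac12$, (6) shows that $\min\Psi$ falls by at most $100\theta^2p^2$. In total, $\Phi$ grows by at most
$$400\delta^2-100\theta^2p^2.$$
If $\theta<1$, this is at most $-1/5$. If $\theta=1$, it is at most $0.04\tau/m$, and $\sqrt A$ grows by at least $\frac12$. So at most $m$ main steps have $\theta=1$.

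*Counting.* It follows that $\Phi\le41\tau$ throughout, and that the total decrease of $\Phi$ is at most $41\tau$. There are thus at most $2050\tau$ cuts, $4100\sqrt{\tau m}$ descents, and $205\tau$ main steps with $\theta<1$. The total number of iterations is below $7000m$, so the algorithm stops with $A\ge m^2/4$. Then $\phi(y)-\phi(u)\le164\tau/m^2$. ∎

We now describe the complete method. For a center $\bar x$, let $\phi_{\bar x}=f+\rho\|\cdot-\bar x\|^2$. Let $Q$ be obtained from $L/\ell$ by raising all eigenvalues below $1$ to $1$. Then $\log\det Q\le\tau$ and $\rho I\preceq\nabla^2\phi_{\bar x}\preceq3\ell Q$.

Given a point $x_0$ and a radius $R$, apply Lemma 5 to
$$v\mapsto\frac{\tau}{7200\,\ell R^2}\,\phi_{\bar x}\big(x_0+Rv/\sqrt\tau\big),\qquad m=\max\big\{\tau,\lceil3100\sqrt{\ell/\rho}\,\rceil\big\}.$$
One such *call* returns a point whose value is at most $\rho R^2/8$ above the minimum of $\phi_{\bar x}$ on the ball of radius $R$ around $x_0$.

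Set $R=\epsilon/(4\rho)$ and start from $\bar x=0$. Make a call with $x_0=\bar x$. If the returned value is at most $f(\bar x)-\rho R^2/4$, move $\bar x$ to the returned point and repeat. Each move decreases $f$ by at least $\rho R^2/4$, so there are at most $64\rho\Delta/\epsilon^2$ moves.

When a call fails this test, the minimizer $\hat x$ of $\phi_{\bar x}$ is within distance $R$ of $\bar x$. Otherwise, by strong convexity, the ball would contain a point of value at most $f(\bar x)-\rho R^2/2$. Hence $\|\nabla f(\hat x)\|=2\rho\|\hat x-\bar x\|\le\epsilon/2$.

Now keep $\bar x$ fixed. By strong convexity, a call whose ball contains $\hat x$ returns a point within half the radius of $\hat x$. Repeat the call from the returned point with half the radius, until $\|\nabla f\|\le\epsilon$. After $j$ calls, $\|\nabla f\|\le\epsilon/2+\lambda_1R2^{-j}$. So $O(\log(2\lambda_1/\rho))$ further calls suffice, each making $O(m)$ queries. ∎

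## 7 Conclusion and Future Work

We have shown that eleven curved directions make smooth non-convex optimization as hard as it is in arbitrary dimension. Logarithmically many do the same under gradient noise. Spectral decay alone therefore cannot justify a sketched preconditioner in the worst case. Small negative curvature can, and we have determined the resulting complexity for every spectrum up to logarithmic factors.

Three questions remain open. First, the smallest dimension in which gradient descent is optimal now lies between $3$ and $11$, and we do not know its value. Second, we do not know whether Theorem 2 holds in constant dimension. Third, a logarithmic gap remains between Theorems 3 and 4 for spectra with very large outliers.
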